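# A short proof of Drezner's error estimate for location problems in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** Drezner (2007) constructed an upper bound, over a triangle of diameter $\epsilon$, for a sum of functions of the distances to given demand points. He estimated its error as $O(\epsilon^2)$ when each function is a difference of two convex functions with bounded second derivatives. We derive this estimate from two one-line inequalities, without Taylor expansions. The constant is explicit. As in the original proof, it depends on the distances from the centroid to the demand points. An example shows that this dependence cannot be removed in general.

**Keywords** Planar location · Global optimization · Big triangle small triangle · Rate of convergence

## 1 Introduction

Hansen et al. (1981) solved planar location problems by branch and bound over squares, and Plastria (1992) generalized their algorithm. The "Big Triangle Small Triangle" (BTST) method of Drezner and Suzuki (2004) starts instead from a triangulation that has the demand points among its vertices. A triangle that cannot be discarded is cut into four at the midpoints of its sides.

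Drezner (2007) gave a bound for BTST that applies when each term of the objective is a difference of convex functions of one distance. His Theorem 1 states that, for bounded second derivatives, the error of this bound on a triangle of diameter $\epsilon$ is $O(\epsilon^2)$. Blanquero and Carrizosa (2009) obtained alternative bounds from monotone convex functions. Schöbel and Scholz (2010) studied rates of convergence for general bounding operations, including those based on differences of convex functions of the location. For Drezner's bound, the only proof we know is the original one. It uses three Taylor expansions in one variable and a fourth in two variables, which requires the Hessian of the distance.

Our aim is to remove these calculations. The main observation is that *the inequality that makes the bound valid also shows that it is accurate*. We subtract both convex functions from a parabola and apply that inequality a second time. This replaces the first three expansions, and the law of cosines replaces the fourth.

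Both tools are old. Convexification by a parabola is standard in global optimization (Maranas and Floudas 1994), and Drezner uses it to construct decompositions. Comparison with a parabola is also a known way to estimate the errors in the Hermite–Hadamard inequalities (Niculescu and Persson 2006). Our Lemma 2 is the quadratic majorization behind the method of Weiszfeld (1937); see Beck and Sabach (2015). Our contribution is their use for this bound, with the chord and the tangent handled in a single step. The proofs below do not rely on any of these papers.

Drezner's statement leaves the implied constant unspecified. In his proof it depends on the second derivatives, the slopes of the linear bounds, and the distances from the centroid to the demand points. We prove the estimate for the same bound, under the same assumptions, with a constant that depends on the same quantities.

Section 2 defines the bound and Sect. 3 contains the whole proof. Section 4, which the proof does not need, examines when the constant can be made independent of the distances. Section 5 concludes.

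## 2 The upper bound

### 2.1 Notation and assumptions

| Symbol | Meaning |
|---|---|
| $T$, $\epsilon$ | A closed nondegenerate triangle and its diameter |
| $T_1,T_2,T_3$ | The vertices of $T$ |
| $T_0$ | The centroid of $T$ |
| $A_1,\dots,A_n$ | The demand points, none of them interior to $T$ |
| $d_i(X)$ | The Euclidean distance $\lVert X-A_i\rVert$ |
| $r_i$ | The distance $d_i(T_0)$, which is positive |
| $[a_i,b_i]$, $c_i$ | The range of $d_i$ on $T$ and its midpoint |

The triangle inequality gives $b_i-a_i\le\epsilon$. The function to be maximized is
$$F(X)=\sum_{i=1}^n\phi_i(d_i(X)),\qquad \phi_i=g_i-h_i .$$
As in Drezner (2007, Sect. 3.4), $g_i$ and $h_i$ are twice differentiable on $[a_i,b_i]$ and satisfy
$$0\le g_i''\le M,\qquad 0\le h_i''\le M. \tag{1}$$

### 2.2 Construction of the bound

Let $g$ and $h$ be differentiable on an interval $[a,b]$ with midpoint $c$. Subtract the tangent of $h$ at $c$ from the chord of $g$:
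$$\ell_{g,h}(d)=g(a)+\frac{g(b)-g(a)}{b-a}(d-a)-h(c)-h'(c)(d-c).$$
This expression is linear in the pair $(g,h)$. A convex function lies below its chord and above its tangents, so
$$g-h\le\ell_{g,h}\quad\text{on }[a,b]\text{ whenever }g\text{ and }h\text{ are convex.} \tag{2}$$

Let $\ell_i=\ell_{g_i,h_i}$, formed on $[a_i,b_i]$, and let $K_i$ be its slope. The tangent plane of $d_i$ at $T_0$ is
$$p_i(X)=\frac{(X-A_i)\cdot(T_0-A_i)}{r_i},$$
and $p_i\le d_i$ by the Cauchy–Schwarz inequality. The bound of Drezner (2007, Eq. 12) is
$$\mathrm{UB}=\max_{k=1,2,3}U(T_k),\qquad U(X)=\sum_{K_i\ge0}\ell_i(d_i(X))+\sum_{K_i<0}\ell_i(p_i(X)).$$
Subtracting $F$ and omitting the argument $X$ gives
$$U-F=\sum_{i=1}^n\bigl[\ell_i(d_i)-\phi_i(d_i)\bigr]+\sum_{K_i<0}|K_i|\,(d_i-p_i). \tag{3}$$
Every term on the right is nonnegative on $T$. Since $U$ is convex, $\mathrm{UB}=\max_TU\ge\max_TF$.

## 3 The error of the bound

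### 3.1 Two inequalities

There is one lemma for each sum in (3). Both concern a single demand point, so we drop the index $i$.

**Lemma 1** *On $[a,b]$ we have $\ell-\phi\le M(b-a)^2/8$.*

*Proof* Let $q(d)=M(d-c)^2/2$. Its chord is the constant $M(b-a)^2/8$, and its tangent at $c$ is zero. By (1), $q-g$ and $q-h$ are convex. Their difference is $-\phi$, so (2) gives
$$-\phi\le\ell_{q-g,\,q-h}=\ell_{q,q}-\ell_{g,h}=\frac{M(b-a)^2}{8}-\ell. \qquad\square$$

**Lemma 2** *For every $X$ we have $d(X)-p(X)\le\lVert X-T_0\rVert^2/(2r)$.*

*Proof* By the law of cosines and $d^2+r^2\ge2rd$,
$$\lVert X-T_0\rVert^2=d(X)^2+r^2-2r\,p(X)\ge2r\,\bigl[d(X)-p(X)\bigr]. \qquad\square$$

### 3.2 The error estimate

**Theorem 1** *Let $T$ be a triangle with no demand point in its interior, and let (1) hold on each $[a_i,b_i]$. Then*
$$\mathrm{UB}-\max_{X\in T}F(X)\le\left(\frac{nM}{8}+\frac29\sum_{K_i<0}\frac{|K_i|}{r_i}\right)\epsilon^2. \tag{4}$$

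*Proof* Choose a vertex with $U(T_k)=\mathrm{UB}$. The left side of (4) is at most $U(T_k)-F(T_k)$. Apply the two lemmas to (3) at $X=T_k$, using $b_i-a_i\le\epsilon$ and
$$\lVert T_k-T_0\rVert=\tfrac13\Bigl\lVert\sum_{j\in\{1,2,3\}\setminus\{k\}}(T_k-T_j)\Bigr\rVert\le\tfrac23\,\epsilon. \qquad\square$$

This is Drezner's theorem with its constant written out. If $|g_i'|,|h_i'|\le\Lambda$ on $[a_i,b_i]$, then $|K_i|\le2\Lambda$. Hence, on any family of triangles with common $M$ and $\Lambda$ and with all $r_i\ge\delta>0$,
$$\mathrm{UB}-\max_{X\in T}F(X)\le n\left(\frac M8+\frac{4\Lambda}{9\delta}\right)\epsilon^2=O(\epsilon^2).$$
In particular, this applies to triangles of any shape that shrink to a point $X^*$ other than a demand point, provided (1) holds near each $d_i(X^*)$. Functions that are singular at zero, such as $1/d^2$ and $\ln d$, are therefore covered.

The original proof estimates the chord and the tangent separately and obtains $M/2+M/8$ per demand point. The coefficient $M/8$ in (4) is the best possible. To see this, take $n=1$ and $g_1=h_1=Md^2/2$, and put $A_1$ at an end of a longest side of $T$. Then $F=0$, $K_1=0$ and $\mathrm{UB}=M\epsilon^2/8$.

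## 4 Triangles near a demand point

One might read $O(\epsilon^2)$ as promising a single constant for all the triangles of a given problem. We show that this reading is false in general, and then give a condition under which it is true.

### 4.1 An example

Let $S$ be the triangle whose vertices are the demand points $A_1=(0,0)$, $A_2=(-1,1)$ and $A_3=(3,-1)$. Take $h_1(d)=d$, and let $h_2$, $h_3$ and all the $g_i$ be zero. Then $F(X)=-\lVert X\rVert$, and (1) holds with $M=0$.

Repeated splitting of $S$ in BTST produces the triangles $tS$ for $t=1/2,1/4,\dots$. The triangle $tS$ has diameter $\epsilon=\sqrt{20}\,t$ and centroid $(2t/3,0)$. Thus $p_1(x,y)=x$ and $U(x,y)=-x$, which gives
$$\mathrm{UB}-\max_{tS}F=t=\epsilon/\sqrt{20}.$$
The error is of first order, so no proof can remove the dependence on $r_i$ from Theorem 1.

### 4.2 A uniform constant

Let $D$ exceed all distances between demand points. In this subsection we consider the triangles that have no demand point in their interior and satisfy $b_i\le D$ for all $i$.

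**Theorem 2** *Suppose that (1) holds on all of $[0,D]$, and put $w_i=\max\{0,-\phi_i'(0)\}$. For every such triangle,*
$$\mathrm{UB}-\max_{X\in T}F(X)\le\left(nM+\frac29\sum_{i=1}^n\frac{w_i}{r_i}\right)\epsilon^2. \tag{5}$$
*If the demand points are distinct, the error is $O(\epsilon^2)$ uniformly over these triangles if and only if $\phi_i'(0)\ge0$ for all $i$.*

*Proof* The chord of $g_i$ has slope at least $g_i'(0)$, and $h_i'(c_i)\le h_i'(0)+Mc_i$. Therefore $-K_i\le w_i+Mc_i$.

The triangle lies within distance $\rho=2\epsilon/3$ of $T_0$. From $a_i\le r_i$ and $b_i\le r_i+\rho$ we get $c_i\le r_i+\rho/2$. The functions $d_i$ and $p_i$ are 1-Lipschitz and agree at $T_0$, so $d_i-p_i\le2\rho$ on $T$. Together with Lemma 2, this gives, when $K_i<0$,
$$|K_i|(d_i-p_i)\le(w_i+Mr_i)\frac{\rho^2}{2r_i}+\frac{M\rho}{2}\cdot2\rho=\left(\frac{2w_i}{9r_i}+\frac{2M}{3}\right)\epsilon^2 .$$
Now (5) follows from (3), Lemma 1 and $\frac18+\frac23<1$. If all $\phi_i'(0)\ge0$, its constant is $nM$.

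For the converse, suppose that $w_1>0$, and take $A_1$ as the origin. The other terms of $F$ are differentiable there because the demand points are distinct. Rotate the axes so that the gradient of their sum is $(-s,0)$ with $s\ge0$. For $X=(x,y)$,
$$F(X)=F(0)-w_1\lVert X\rVert-sx+o(\lVert X\rVert).$$
In these coordinates take the triangles $tS$ of Sect. 4.1, which belong to our family for small $t$. Since $x\ge-t$ on $tS$,
$$\max_{tS}F\le F(0)+st+o(t).$$
At the vertex $V=(-t,t)$ we have $d_1-p_1=(\sqrt2+1)t$. Also $K_1\to-w_1$ as $t\to0$. By (3), for small $t$,
$$\mathrm{UB}\ge F(V)+|K_1|(\sqrt2+1)t=F(0)+(s+w_1)t+o(t).$$
The error is thus at least $w_1t+o(t)$, while $\epsilon=\sqrt{20}\,t$. $\square$

## 5 Conclusions

For convex components with bounded second derivatives, Drezner's error estimate follows from a second application of the inequality that defines his bound, together with the law of cosines. The argument gives an explicit constant whose curvature term is the best possible. The constant also involves the distances from the centroid to the demand points. For distinct demand points, with second derivatives bounded down to distance zero, this dependence can be dropped exactly when no $\phi_i$ has a negative slope at zero.

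## References

Beck, A., Sabach, S.: Weiszfeld's method: old and new results. J. Optim. Theory Appl. **164**, 1–40 (2015)

Blanquero, R., Carrizosa, E.: Continuous location problems and Big Triangle Small Triangle: constructing better bounds. J. Glob. Optim. **45**, 389–402 (2009)

Drezner, Z.: A general global optimization approach for solving location problems in the plane. J. Glob. Optim. **37**, 305–319 (2007)

Drezner, Z., Suzuki, A.: The big triangle small triangle method for the solution of nonconvex facility location problems. Oper. Res. **52**, 128–135 (2004)

Hansen, P., Peeters, D., Thisse, J.: On the location of an obnoxious facility. Sistemi Urbani **3**, 299–317 (1981)

Maranas, C.D., Floudas, C.A.: Global minimum potential energy conformations of small molecules. J. Glob. Optim. **4**, 135–170 (1994)

Niculescu, C.P., Persson, L.-E.: Convex Functions and Their Applications: A Contemporary Approach. Springer, New York (2006)

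Plastria, F.: GBSSS, the generalized big square small square method for planar single facility location. Eur. J. Oper. Res. **62**, 163–174 (1992)

Schöbel, A., Scholz, D.: The theoretical and empirical rate of convergence for geometric branch-and-bound methods. J. Glob. Optim. **48**, 473–495 (2010)

Weiszfeld, E.: Sur le point pour lequel la somme des distances de n points donnés est minimum. Tôhoku Math. J. **43**, 355–386 (1937)
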